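# Grid search has the optimal exponent, under SETH, for a class of optimal power flow problems in radial networks

Claude

*Autonomous unpublished manuscript*

**Abstract** The tree reduction/expansion method solves optimal power flow problems on radial networks by tabulating functions of one voltage and then searching a grid. We study its most favorable case: the data are bounded, all injections outside the root are fixed, and every voltage magnitude follows the root voltage with slope close to one. Here $O(1/\varepsilon)$ grid points give the minimal loss to within $\varepsilon$. We prove that loss minimization is nevertheless NP-hard. Under the strong exponential time hypothesis (SETH), no algorithm lowers the exponent of $1/\varepsilon$ by an amount independent of the bound on the data. We also show that the method's splines may need $\varepsilon^{-(1-\eta)}$ pieces for any fixed $\eta>0$, and that verifying its invertibility assumption is coNP-hard once a single large impedance is allowed. The networks we construct contain both generation and consumption, lines of different resistance-to-reactance ratios, and narrow voltage intervals.

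# 1 Introduction

The optimal power flow (OPF) problem asks for the cheapest state of a power network that obeys the circuit laws and the operating limits. Beck, Beck, Levron, Shtof and Tetruashvili [2] solve it on a class of trees by the *tree reduction/expansion method*. Under their *invertibility assumption*, the feasible set is a single arc parameterized by the root voltage. The method represents this arc by cubic splines and picks the best point of a grid.

This leaves three questions. Can a faster procedure replace the grid? Does the smoothness of the arc keep the splines small? Can the invertibility assumption be checked efficiently from the data? On the last question, the authors of [2] remark that an a priori check appears to be out of reach.

Known hardness results do not answer these questions. Bienstock and Verma [4] prove strong NP-hardness on meshed networks. Lehmann, Grastien and Van Hentenryck [9] prove weak NP-hardness on stars, using many independently dispatched generators. Both reductions build independent binary choices into the feasible set. Under the invertibility assumption no such choices exist, and neither do multiple solutions of the kind reported in [10].

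On the positive side, convex relaxations are exact under suitable conditions [7], and load flow on trees with a uniform resistance-to-reactance ratio reduces to a convex problem [6]. Bienstock and Muñoz [3] and Dvijotham et al. [5] find nearly feasible, nearly optimal points on trees in time polynomial in $1/\varepsilon$. For the general polynomial problems of [3], a polynomial dependence on $\log(1/\varepsilon)$ is impossible unless P = NP. We are not aware of an earlier tight bound on the exponent of $1/\varepsilon$ for an OPF problem.

In this paper we answer all three questions negatively. The first two answers hold even when every function that the method inverts has slope as close to one as we wish. The main construction encodes a formula with $N$ variables in the loss, viewed as a function of the root voltage. The resulting gap is almost $2^{-N}$, which is why the lower bound matches grid search.

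Two ideas are borrowed. Encoding satisfiability in a function of one variable goes back to Plaisted [13], and Perrucci and Sabia [12] used Chebyshev polynomials for this purpose. Obtaining a quadratic map from a fold followed by a long passage near a saddle is the rescaling argument for homoclinic tangencies [11]. Our task is to carry out these operations with passive lines and fixed injections, while all voltages remain monotone.

## 1.1 Paper layout

Section 2 gives the power flow model. Section 3 recalls the method of [2] and defines our class of networks. Section 4 states the main result, called the encoding theorem, and the related bounds. Section 5 proves the encoding theorem, and Sect. 6 contains the remaining proofs.

## 1.2 Mathematical notation

We write $i$ for the imaginary unit and $z^*$ for the conjugate of $z$. A complex number is *rational* if $\operatorname{re}z$ and $\operatorname{im}z$ are rational. Trees have $n$ nodes and root $1$, and $\mathbf{Ch}(j)$ is the set of children of $j$.

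For $\Lambda>0$ and a continuously differentiable function $f$ on a compact interval, let
$$\|f\|_\Lambda=\sup|f|+\Lambda^{-1}\sup|f'|.$$
We omit $\Lambda$ when it is clear. This norm is submultiplicative, so power series can be estimated in it term by term.

# 2 Power system modeling

Each node $k\ne1$ is a PQ node, meaning that it has a prescribed injection $\hat s_k\in\mathbb C$. The root injection $s_1$ is free, and $\arg v_1=0$. Each magnitude $|v_k|$ must lie in a given interval $[V_k^{min},V_k^{max}]$.

Put $\tau_k=|v_k|^2-1$. Let $w_k$ be the power drawn by the subtree of $k$, and let $\tilde w_k$ be the power sent toward it by its parent $j$. If the line $\{k,j\}$ has impedance $z$, the branch flow equations [1] read
$$\tau_j=\tau_k+2\operatorname{re}(z^*w_k)+\frac{|z|^2|w_k|^2}{1+\tau_k},\qquad \tilde w_k=w_k+\frac{z|w_k|^2}{1+\tau_k},\tag{1}$$
$$w_j=-\hat s_j+\sum_{k\in\mathbf{Ch}(j)}\tilde w_k\quad(j\neq1),\qquad s_1=\sum_{k\in\mathbf{Ch}(1)}\tilde w_k.\tag{2}$$
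On a tree with nonzero voltages, these equations are equivalent to the power flow equations [2, Lemma 2]. The voltage across the line is $|v_j-v_k|=|z||w_k|/|v_k|$.

# 3 Terminology and problem statement

## 3.1 The tree reduction method

The method computes, from the leaves upward, an interval $U_k$ of values of $|v_k|$, together with $w_k$ as a function on $U_k$. For a leaf, $U_k$ is its voltage interval and $w_k=-\hat s_k$.

Equation (1) expresses the parent's voltage magnitude as a function $\tilde\nu_k$ on $U_k$. The **invertibility assumption** states that every $\tilde\nu_k$ is injective. The *voltage transfer function* is then $\phi_k=-\tilde w_k\circ\tilde\nu_k^{-1}$. For the parent $j$, equation (2) gives $w_j$ on
$$U_j=[V_j^{min},V_j^{max}]\cap\bigcap_{k\in\mathbf{Ch}(j)}\tilde\nu_k(U_k).$$
The feasible points correspond bijectively to the values $v_1\in U_1$ [2, Theorem 1].

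## 3.2 Tame networks

**Definition 1** (*tame network*) Let $0<\delta\le1/10$ and $B\ge1$. A network as in Sect. 2 with rational data is **$(\delta,B)$-tame** if the following conditions hold:

- Every node has at most $B$ children, and $|\hat s_k|\le B$. Every impedance satisfies $\operatorname{re}z\ge0$, $\operatorname{im}z\ge0$ and $1/B\le|z|\le B$.
- All voltage intervals lie in $[1-\delta,1+\delta]$. At every feasible point, $|v_j-v_k|\le\delta$ on every line.
- The invertibility assumption holds, $U_1$ has positive length, and every $\phi_k$ is $B$-Lipschitz.
- The composition of the functions $\tilde\nu$ along any upward path has derivative in $[1-\delta,1+\delta]$ wherever it is defined.

Tame networks are restricted radial networks in the sense of [2].

## 3.3 The loss minimization problem

Our objective is $p_1=\operatorname{re}s_1$, which differs from the total active loss by a known constant. Its minimum over the feasible set is denoted by OPT, and the length of the input by $S$. Accuracy always refers to the value OPT of the exact problem, with no relaxation of the constraints.

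SETH [8] is the hypothesis that for every $c<1$ there is a $\kappa$ for which satisfiability of $\kappa$-CNF formulas with $N$ variables cannot be decided in time $O(2^{cN})$.

# 4 The limits of the tree reduction/expansion method

Throughout this section, $\delta\in(0,1/10]$ and $\eta\in(0,1)$ are arbitrary, and $B$ is a sufficiently large constant depending only on them.

## 4.1 The encoding theorem

**Theorem 1** (the encoding theorem) *For every $\kappa$ there is a polynomial-time algorithm with the following property. Given a $\kappa$-CNF formula with sufficiently many variables $N$, it outputs a $(\delta,B)$-tame network and a rational $A\ge2^{-(1+\eta)N}$ such that*

1. *if the formula is satisfiable, then $\mathrm{OPT}\le A/5$;*
2. *otherwise, $\mathrm{OPT}\ge4A/5$.*

### 4.1.1 Example

The mechanism is visible on one line. Send a small active power $w=Ax$ through a line with $z=i$, at $\tau_k=0$. By (1),
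$$\tilde w=Ax+iA^2x^2,\qquad \tau_j=A^2x^2.$$
The line writes $x^2$ into the reactive power and barely moves the voltage. We will amplify the reactive part, suppress the active part, and repeat. The flows then oscillate rapidly while the voltages stay almost linear.

## 4.2 The cost of accuracy

**Proposition 1** *On $(\delta,B)$-tame networks, a uniform grid of $O(1/\varepsilon)$ points in $U_1$ contains an $\varepsilon$-optimal point. Moreover, OPT can be computed to within $\varepsilon$ in time $\varepsilon^{-1}(S+\log(1/\varepsilon))^{O(\log n)}$.*

The encoding theorem gives the matching lower bound.

**Corollary 1** *On $(\delta,B)$-tame networks:*

1. *Deciding whether OPT is at most a given rational number is NP-hard.*
2. *Under SETH, no algorithm computes OPT to within $\varepsilon$ in time $\varepsilon^{-(1-\eta)}q(S+\log(1/\varepsilon))$, for any quasi-polynomial function $q$.*

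*Proof* For the first claim take $\kappa=3$. For the second, accuracy $\varepsilon=A/4$ separates the two cases of Theorem 1. The algorithm would thus decide $\kappa$-CNF satisfiability in time $2^{(1-\eta^2)N+o(N)}$ for every $\kappa$. □

## 4.3 Representing the transfer functions

For one fixed smooth function, $O(\varepsilon^{-1/4})$ cubic pieces give accuracy $\varepsilon$. Over the class of tame networks, the Lipschitz bound of $O(1/\varepsilon)$ pieces is essentially the best possible. This requires no complexity hypothesis.

**Theorem 2** *For every sufficiently small $\varepsilon$ there is a $(\delta,B)$-tame network with $O(\log^2(1/\varepsilon))$ nodes, whose root has the single child $2$, such that:*

1. *at $\lceil\varepsilon^{-(1-\eta)}\rceil$ increasing feasible values of $v_1$, the objective is alternately above $2\varepsilon$ and below $-2\varepsilon$;*
2. *every piecewise cubic function uniformly within $\varepsilon$ of $\phi_2$ has at least $\varepsilon^{-(1-\eta)}/4$ pieces, wherever its knots are placed.*

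## 4.4 Verifying the invertibility assumption

**Theorem 3** *Deciding whether the invertibility assumption holds is coNP-hard. This remains true for networks that have a single line at the root and become $(\delta,B)$-tame when the impedance of that line is replaced by $i$.*

These are worst-case results. Our networks have injections of both signs, and they include purely resistive and purely inductive lines. Their voltage intervals shrink as the instances grow; in Corollary 1 and Theorem 2 the width is a small power of $\varepsilon$. We do not prove the lower bounds for intervals of fixed width or for networks without generation.

# 5 Proof of the encoding theorem

We may assume that $\delta$ is rational. Put $\lambda=1+\delta/3$, so that $\lambda^2<1+\delta$.

## 5.1 Compensators

A *one-port* is a rooted tree with impedances in the closed first quadrant and a constant demand $-\hat s_k$ at every node. This includes its root, which we call the *port*. A *sweep* is a continuously differentiable family of solutions of (1) and the first equation of (2), indexed by the value $\tau$ at the port. The value $g(\tau)$ of $w$ at the port is the *characteristic*.

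We use five operations, whose effects follow from (1) and (2).

- *Adding a demand* at the port adds a constant to $g$.
- *Joining* two one-ports at their ports adds their characteristics.
- *Scaling* demands by $c>0$ and impedances by $1/c$ replaces $g$ by $cg$.
- *Mirroring*, which applies $u\mapsto iu^*$ to all demands and impedances, exchanges $\operatorname{re}g$ and $\operatorname{im}g$.
- *Attaching a line* creates a new port and applies (1) to $(\tau,g(\tau))$.

Scaling and mirroring leave every $\tau_k$ unchanged.

A *compensator* is a one-port with rational data and an analytic sweep near $\tau=0$ with rational Taylor coefficients, such that at $\tau=0$ all nodes and lines satisfy
$$\tau_k=0,\qquad d\tau_k/d\tau\in[1,\lambda],\qquad |z||w_k|\le\lambda-1.$$
The first four operations, with rational parameters, preserve this class.

**Lemma 1** *For every $\ell\ge1$, every polynomial of degree at most $\ell$ with rational complex coefficients is the degree-$\ell$ Taylor polynomial of the characteristic of a compensator.*

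*Proof* Constant terms can be adjusted freely. We use induction on $\ell$.

**The case $\ell=1$.** Choose a rational $\omega=e^{i\theta}$ with $\theta>0$ small, and put $\rho=|\omega-1|^2$. Attach a line $z=1$ to a single node with demand $\omega-1$. The new port has the value $\tau-\rho+\rho/(1+\tau)$. We obtain a compensator with slope $g'(0)=-\rho/(1-\rho)$. By scaling and mirroring, the slopes $-1$ and $-i$ are attainable.

Let $m$ be an attainable slope with $-\pi/2\le\arg m\le-\theta/2$. Adjust the constant so that $g=m(1+\tau)+O(\tau^2)$, and attach the line $z=(\omega-1)/m^*$. Its argument is $\pi/2+\theta/2+\arg m\in[0,\pi/2]$. Since $1+zm^*=\omega$, equation (1) gives the new port value $\tau+O(\tau^2)$ and the flow $\omega m(1+\tau)+O(\tau^2)$. This is a compensator with slope $\omega m$.

Starting from $-i$ and repeating, we reach a slope whose argument is within $\theta/2$ of zero. This slope, its mirror image, $-1$ and $-i$ positively span $\mathbb C$. All four are rational, so every rational slope is attainable.

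**The step, for $\ell\ge2$.** Let $\mathcal J$ be the set of attainable Taylor polynomials of degree at most $\ell$, and let $H=\{c:c\tau^\ell\in\mathcal J\}$. By the induction hypothesis, it suffices to show that $H$ contains every rational complex number. Note that if $g(0)=0$ and $\operatorname{re}g'(0)=0$, then attaching a line with rational impedance $r>0$ gives another compensator. Call its characteristic $g_r$.

We first show that $H\ne\{0\}$. Suppose otherwise. Each element of $\mathcal J$ can be cancelled below degree $\ell$ by another element, and their sum must then vanish. Hence $\mathcal J$ is a vector space over $\mathbb Q$ on which dropping the term of degree $\ell$ is injective. This map is rational, so it is also injective on the real span $\bar{\mathcal J}$.

Take compensators with $g=iu+O(\tau^\ell)$, where $u=\tau\pm\tau^{\ell-1}$. By (1),
$$\lim_{r\to0}\frac{g_r-g}{r}=\frac{|g|^2}{1+\tau}-2g'\operatorname{re}g=\frac{u^2}{1+\tau}+i\beta_\pm\tau^\ell+O(\tau^{\ell+1})$$
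coefficientwise, with $\beta_\pm$ real. Both truncated limits belong to $\bar{\mathcal J}$. Their difference is $(4+i\beta_+-i\beta_-)\tau^\ell\neq0$, a contradiction.

Next let $c\in H$, let $a$ be a real rational number, and let $M$ be a nonnegative integer. Join a fixed compensator $ia\tau+O(\tau^2)$ with $M$ copies of a compensator $c\tau^\ell+O(\tau^{\ell+1})$, and attach a line $z=1$. Call the resulting characteristic $h_M$. Up to degree $\ell$, the copies add $2M\operatorname{re}(c)\tau^\ell$ to the new port value and $Mc\tau^\ell$ to the flow. Since $h_0'(0)=ia$,
$$h_M=h_0+M(c-2ia\operatorname{re}c)\tau^\ell+O(\tau^{\ell+1}).$$
Cancel the terms of $h_0$ below degree $\ell$ with one fixed compensator, divide by $M$, and let $M\to\infty$. We find that $c-2ia\operatorname{re}c$ lies in the closure $\bar H$.

By mirroring, we can choose $c\in H$ with $\operatorname{re}c\ne0$. Letting $a\to\pm\infty$ shows that the closed convex cone $\bar H$ contains $\pm i$. By mirroring it also contains $\pm1$. Thus $H$ contains four rational numbers that positively span $\mathbb C$, which completes the step. □

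## 5.2 Amplifiers

From now on, $K$ is a fixed large integer and $L$ is a small positive rational. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $L\to0$ with all constants fixed, and all claims are made for sufficiently small $L$. Functions are defined on subintervals of $[-1.4L,1.4L]$. We always take $\Lambda\ge1/L$, so the identity function has norm at most $2.4L$.

For rational $\mu>0$ put
$$f_\mu(\tau)=\sqrt{(1+\tau)(1+\mu\tau)}-(1+\tau).$$
The *ideal half-cell* $R_\mu$ acts on a pair $(\tau,w)$, with $w=P+iQ$, in three steps. It adds $f_\mu(\tau)$ to $w$, applies (1) with $z=1$, and adds to $w$ the value of $f_{1/\mu}$ at the new $\tau$.

Suppose that $w=0$. After the line, the port value is $\mu\tau$ and the flow is
$$1+\mu\tau-\sqrt{(1+\tau)(1+\mu\tau)}=-f_{1/\mu}(\mu\tau).$$
Hence $R_\mu(\tau,0)=(\mu\tau,0)$. In general, $R_\mu$ preserves $Q$, and its other outputs depend on $Q$ only through $Q^2$. Using $f_\mu'(0)=(\mu-1)/2$, we get
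$$R_\mu(\tau,P,Q)=\big(\mu\tau+\langle P,Q^2\rangle,\ \ \mu^{-1}P+\langle\tau P,P^2,Q^2\rangle,\ \ Q\big).\tag{3}$$
Here $\langle\cdots\rangle$ denotes a convergent power series each of whose monomials is divisible by one of those listed.

The *ideal cell* is $R_\lambda$ followed by the mirror image of $R_{1/\lambda}$. A *cell* is the network obtained by realizing each of the four added functions by a compensator that agrees with it up to degree $K$. These exist by Lemma 1. The maps of the cell and the ideal cell agree up to degree $K$. On arguments of norm $O(L)$ they therefore differ by at most $L^{K-1}$ in norm, and the same is true of half-cells.

**Lemma 2** *There is a constant $C_0$, depending only on $\lambda$, with the following property. Suppose that $\|\tau\|\le3L$, $\|P\|\le\alpha$ and $\|Q\|\le\beta$, where*
$$\alpha^2\le\beta,\qquad L^{K-1}\le\beta^2,\qquad\alpha+\lambda^T\beta\le L^{3/2}.$$
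*Let $(\tau^{(\ell)},P_\ell,Q_\ell)$ be the image of $(\tau,P,Q)$ under $\ell$ cells. Then*
$$\|\lambda^{-T}Q_T-Q\|\le C_0\alpha^2+o(\beta),\qquad\|P_T\|\le C_0(\lambda^{-T}\alpha+\lambda^{2T}\beta^2),\tag{4}$$
*and for all $\ell\le T$,*
$$\|\tau^{(\ell)}-\tau\|+\|P_\ell\|+\|Q_\ell\|\le C_0(\alpha+\lambda^T\beta).\tag{5}$$

*Proof* The hypotheses give $T=O(\log(1/L))$, so $TL=o(1)$. As long as $\|\tau^{(\ell)}\|\le4L$ and $\|P_\ell\|,\|Q_\ell\|\le L$, formula (3) and its mirror image give
$$\begin{aligned}
\|\tau^{(\ell+1)}-\tau^{(\ell)}\|&\le C(\|P_\ell\|+\|Q_\ell\|)+\beta^2,\\
\|P_{\ell+1}-\lambda^{-1}P_\ell\|&\le C(L\|P_\ell\|+\|Q_\ell\|^2)+\beta^2,\\
\|Q_{\ell+1}-\lambda Q_\ell\|&\le C(L\|Q_\ell\|+\|P_\ell\|^2)+\beta^2.
\end{aligned}$$
The constant $C$ belongs to the ideal cell, so it depends only on $\lambda$.

Put $C_1=8C/(1-\lambda^{-3})$. Let $j\le T$, and assume inductively that for $\ell<j$ the size conditions hold and $\|Q_\ell\|\le(C_1+2)\lambda^\ell\beta$. Since $(1+\lambda CL)^T\le2$, the second inequality gives
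$$\|P_\ell\|\le2\lambda^{-\ell}\alpha+C_2\lambda^{2\ell}\beta^2\qquad(\ell\le j),$$
where $C_2$ depends only on $\lambda$. The third inequality then gives
$$\|\lambda^{-j}Q_j-Q\|\le\sum_{\ell<j}\Big(C(C_1+2)L\beta+8C\lambda^{-3\ell}\alpha^2+2CC_2^2\lambda^{3\ell}\beta^4+\beta^2\Big)\le C_1\alpha^2+o(\beta).$$
As $\alpha^2\le\beta$, this proves the inductive bound on $Q_j$. Summing the first inequality proves (5) at index $j$, and (5) implies the size conditions there. □

## 5.3 Gates

A one-port with a sweep is a *source* of the real *signal* $x$, with *amplitude* $A$ and *type* $(\Lambda,M,D)$, if
$$\operatorname{re}g=Ax,\qquad\|x\|_\Lambda\le M,\qquad\|\operatorname{im}g\|_\Lambda\le DA^2.$$
Amplitudes are always integer powers of $\lambda$. We will arrange that
$$L^{(K-1)/4}\le A\le L/\Lambda.\tag{6}$$
In particular, $A\le L^2$. A *gate* is a finite composition of real affine maps and the map $x\mapsto x^2$.

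**Lemma 3** *Consider sources of a signal $x$, with amplitude $A$ and type $(\Lambda,M,D)$, that satisfy (6), where $M,D\ge1$.*

**(a)** *For every gate $G$, every $M$ and every $\gamma\in(0,1]$, there is a $D'$ such that the following holds for every $D$ and every sufficiently large power $X$ of $\lambda$. Adding $O(\log(1/L))$ nodes gives a source of a signal $y$, with amplitude $XA$ and type $(\Lambda,D',D')$, such that*
$$|y-G\circ x|\le\gamma,\qquad\sup|y'|\le\sup|(G\circ x)'|+\gamma\Lambda.$$

**(b)** *The same holds for every continuous $G$, without the last inequality, using a bounded number of copies of the source.*

**(c)** *Adding $O(\log(1/L))$ nodes raises the amplitude to any power of $\lambda$ in $[A,L/\Lambda]$. The new signal is $x+o(1)$, and its type is $(\Lambda,D',D')$ with $D'$ depending on $M$ and $D$.*

*In all cases the domain of the sweep shrinks by $O(L^2)$. The constant $D'$ and the threshold for $X$ do not depend on $K$. The added nodes and lines do not depend on $x$ or $\Lambda$.*

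*Proof* We first regard all quantities as functions of the original port value $t$.

**(a)** Begin with a quadratic $G(x)=c(x-x_0)^2+c_0$ with rational coefficients and $c>0$. Add the demand $-Ax_0$, attach a line $z=icX$, and add the demand $ic_0XA^2$. By (1), the port value changes by $O(A^2)$ in norm, and the flow becomes
$$P=A(x-x_0),\qquad Q=XA^2(G(x)+e),\qquad\|e\|\le D/X+O(L).$$
Put $M_1=M+|x_0|$, and let $M_2$ be a constant with $M_2\ge\|G(x)\|+1$. For $X\ge\max(M_1^2,2D)$, Lemma 2 applies with
$$\alpha=M_1A,\qquad\beta=M_2XA^2,\qquad\lambda^T=1/A.$$
Append these $T$ cells and write $Q_T=XA\hat y$. By (4),
$$\|\hat y-G(x)\|\le\frac{D+C_0M_1^2}{X}+o(1),\qquad\|P_T\|\le2C_0M_2^2(XA)^2.$$
Mirroring the whole one-port returns the signal to the real part. The error is as small as we wish for large $X$, and the constant $2C_0M_2^2$ depends on neither $D$ nor $X$.

For a general gate, approximate each affine map by a rational quadratic with a small positive leading coefficient. On sets of bounded norm, polynomials are uniformly continuous in their argument and their coefficients. We may therefore perform the quadratic steps one after another, choosing each amplitude factor large enough, and obtain $\|\hat y-G(x)\|\le\gamma/2$.

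The last amplitude factor can be any sufficiently large power of $\lambda$. In the last step we may take $M_2$ to be two more than an upper bound for $\|G(x)\|$ on $\|x\|\le M$. Hence the bounds on the output do not depend on $D$.

It remains to change the parameter. Let $A'$ be the final amplitude and $\psi(t)$ the new port value. By (5), $\|\psi-t\|=O(A')$. By (6),
$$\psi(t)=t+O(L^2),\qquad\psi'(t)=1+O(L).\tag{7}$$
Thus $\psi$ is invertible. Put $y=\hat y\circ\psi^{-1}$ on the intersection of the old domain with its image. Derivatives change by a factor $1+O(L)$, and $|x-x\circ\psi^{-1}|=O(\Lambda A')=O(L)$. This proves (a).

**(b)** Approximate $G$ to within $\gamma/2$ on $[-M,M]$ by a polynomial. Let $d$ be a power of two that is at least its degree. The polynomials $(x+j)^d$, for $j=0,\dots,d$, span all polynomials of degree at most $d$. The approximant is therefore a sum of $d+1$ gates. Apply (a) to separate copies of the source, with accuracy $\gamma/(2d+2)$ and a common $X$, and join the results.

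**(c)** Let $A'$ be the required amplitude. Mirror the source, and apply Lemma 2 with $\alpha=DA^2$, $\beta=MA$ and $\lambda^T=A'/A$. Mirror again and change the parameter as in (a). □

## 5.4 From sources to tame networks

All our sources start from a *seed*. Take compensators with characteristics $\tau+O(\tau^{K+1})$ and $-\tau+O(\tau^{K+1})$. Scale the first by $1+A_1/L$ and join them. If $A_1$ satisfies (6) with $\Lambda_1=2/L$, the result is a source on $[-1.4L,1.4L]$ with amplitude $A_1$ and type $(\Lambda_1,3,1)$. Its signal satisfies
$$x_1=\tau/L+o(1),\qquad|x_1'|\le\Lambda_1.$$

**Lemma 4** *Let a source of $y$ with amplitude $A$ be built from seeds by Lemma 3 and by joining pairs of sources. Assume that:*

- *condition (6) holds throughout, and the choices $(G,M,D,\gamma,X)$ come from a fixed finite list;*
- *each join of a pair is followed by a use of Lemma 3(b);*
- *there are $O(\log(1/L))$ operations between any seed and the port.*

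*Attach a line $z=i$ from the port to a new root, and give every node the interval $[1-L/2,1+L/2]$. The resulting network is $(\delta,B)$-tame, with $B$ independent of $L$. Every feasible point lies on the sweep, all points of the sweep with $|\tau|\le0.8L$ are feasible, and $p_1=Ay(\tau)$.*

*Proof* The domain loses $O(L^2\log(1/L))$ in total, so it contains $[-1.3L,1.3L]$.

Call the successive ports of the construction, and the root, *trunk nodes*. By (3), (5) and (7), each trunk node satisfies
$$\tau_k=\mu\tau+o(L),\qquad d\tau_k/d\tau=\mu+o(1),$$
where $\mu=\lambda$ in the middle of a cell and $\mu=1$ elsewhere. The flows between trunk nodes are $O(L)$ and have bounded derivatives.

Every other node lies in a compensator attached to a trunk node. These compensators come from a fixed finite list, apart from a scaling factor in $[1,2]$ in the seeds. Consequently, all nodes satisfy
$$\tau_k(0)=o(L),\qquad1-o(1)\le d\tau_k/d\tau\le\lambda^2+o(1).\tag{8}$$
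Also, all flows have bounded derivatives, and the voltage across every line is at most $\lambda-1+o(1)<\delta$.

The voltage limits require $\tau_k\in[-L+L^2/4,\,L+L^2/4]$. By (8), every $\tau_k$ runs through this whole interval during the sweep, and it stays inside the interval when $|\tau|\le0.8L$.

We claim that the method of Sect. 3.1 recovers the sweep. That is, $U_k$ consists of the values of $|v_k|$ at those points of the sweep where the subtree of $k$ obeys its limits, and $w_k$ is given by the sweep. This holds at a leaf because the sweep covers its interval. If it holds for the children of $j$, then each $\tilde\nu_k$ maps $|v_k|(\tau)$ to $|v_j|(\tau)$. Both functions are strictly increasing. Hence $\tilde\nu_k$ is invertible, and two children produce the same parent voltage only at the same $\tau$. The claim follows for $j$.

The slope and Lipschitz conditions now follow from (8), the bounds on the flows, and $\lambda^2<1+\delta$. Finally, each node receives boundedly many bounded demands and lines, and all impedances are bounded above and away from zero. The last line is lossless, so $p_1=\operatorname{re}g=Ay$. □

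## 5.5 Encoding a formula

We can now prove the encoding theorem.

*Proof of Theorem 1* Choose an integer $b\ge6$ with $b/(b-4)+2/b<1+\eta$. Put
$$L=2^{-\lceil N/b\rceil},\qquad R=\lceil N/(b-4)\rceil.$$
Divide the variables into $R$ blocks of size $b-4$, adding unused variables if necessary. We choose $A_1$ and $K$ at the end so that (6) holds throughout.

**Step 1: listing the assignments.** Let $F$ be one half of the $b$-fold iterate of $x^2-2$. This is a gate, and $F(2\cos\theta)=\cos(2^b\theta)$. For $|x|\le3/2$,
$$|F(x)|\le1,\qquad|F'(x)|\le\frac{2^b}{\sqrt{4-x^2}}\le0.76\cdot2^b.$$
Starting from the seed, apply Lemma 3(a) repeatedly with $G=F$, $M=3$ and $\gamma=0.1$. Since $D'$ does not depend on $D$, one choice of $D$ and $X$ serves for all steps. We obtain sources of signals $x_1,\dots,x_{R+1}$, with amplitudes $A_j=X^{j-1}A_1$, such that
$$|x_j|\le3/2,\qquad|x_{j+1}-F\circ x_j|\le0.1,\qquad|x_j'|\le\Lambda_j:=2^{b(j-1)}\cdot2/L.$$

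The interval $[-1/2,1/2]$ corresponds to a range of $\theta$ longer than $1/2$. This range contains at least $2^b/(2\pi)-2$ of the intervals between consecutive multiples of $\pi/2^b$. Taking every second one, we find $2^{b-4}$ disjoint closed intervals
$$J_a\subset[-1/2,1/2],\qquad a\in\{0,1\}^{b-4},$$
each of which $F$ maps onto $[-1,1]$.

Say that $\tau$ *codes* the assignment $(a_1,\dots,a_R)$ if $x_j(\tau)\in J_{a_j}$ for all $j\le R$. We claim:

> (∗) For every assignment there is a closed subinterval of $[-0.6L,0.6L]$ whose points all code it, and on which $x_{R+1}$ takes every value in $[-0.9,0.9]$.

Indeed, $x_1$ covers $[-1/2,1/2]$ on $[-0.6L,0.6L]$. If $x_j$ covers $[-1/2,1/2]$ on an interval, then it maps some closed subinterval exactly onto $J_{a_j}$. On that subinterval, $x_{j+1}$ covers $[-0.9,0.9]$. Induction proves (∗).

**Step 2: the literals.** Choose disjoint open neighborhoods of the intervals $J_a$ inside $(-0.6,0.6)$. For a literal $\xi$ in block $j$, choose a continuous function $\chi_\xi:\mathbb R\to[0,1]$. It equals one on those $J_a$ for which $a$ satisfies $\xi$, and it vanishes outside their neighborhoods. Only $2(b-4)$ different functions are needed.

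Call $\xi$ *active* at $\tau$ if $\chi_\xi(x_j(\tau))>0$. A literal and its negation are never active together. By Lemma 3(c) and then Lemma 3(b), with $\Lambda=\Lambda_R$, each literal has a source whose signal is within $0.1$ of $\chi_\xi\circ x_j$. All these sources have the same amplitude, a constant multiple of $A_R$.

**Step 3: the formula.** We may assume that no clause is empty or repeated. Add the clause $\xi_1\vee\neg\xi_1$, where $\xi_1$ is in the first block. Write the formula as a complete binary tree of AND and OR vertices of depth $h=O(\log N)$, repeating subformulas where necessary.

For each vertex we build a source whose signal takes values in $[-0.1,1.1]$ and has two properties:

- it is at most $0.1$ if the subformula is false when exactly the active literals are declared true;
- it is at least $0.9$ if $\tau$ codes an assignment that satisfies the subformula.

Step 2 provides these sources at the leaves. At any other vertex, join the sources of its two children and apply Lemma 3(b) with $\gamma=0.1$ and a continuous $G:\mathbb R\to[0,1]$. For OR, take $G=0$ on $(-\infty,0.2]$ and $G=1$ on $[0.8,\infty)$. For AND, use the thresholds $1.2$ and $1.8$. Both properties are preserved.

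At each level we multiply $\Lambda$ by a constant, so that the joined signal has norm at most $M=4$. The same constants then serve for all levels. Let $y$ be the signal at the top of the tree. The active literals always extend to an assignment, and no literal of the first block is active at $\tau=\pm0.8L$. Together with (∗), this gives
$$\begin{aligned}
&|y|\le0.1\text{ everywhere, if the formula is unsatisfiable;}\\
&y\ge0.9\text{ somewhere in }[-0.6L,0.6L],\text{ if it is satisfiable;}\\
&|y(\pm0.8L)|\le0.1\text{ in both cases.}
\end{aligned}\tag{9}$$
Finally, apply the gate $1-y$ with $\gamma=0.1$, and complete the network by Lemma 4. If $A$ is the final amplitude, then $\mathrm{OPT}\le A/5$ in the satisfiable case and $\mathrm{OPT}\ge4A/5$ otherwise.

**Step 4: the parameters.** Let $\Lambda_{\max}$ be the largest value of $\Lambda$ used. Then
$$\Lambda_{\max}\le2^{bN/(b-4)}L^{-1}N^{O(1)},\qquad A/A_1\le X^RN^{O(1)},$$
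where $X$ is the constant of Step 1. Neither $\Lambda_{\max}$ nor $A/A_1$ depends on $A_1$ or $K$, and $\kappa$ affects only the factors $N^{O(1)}$.

Choose $A_1$ so that $A$ is the largest power of $\lambda$ not exceeding $L/\Lambda_{\max}$. The upper bound in (6) then holds throughout. For large $N$,
$$A\ge2^{-N(b/(b-4)+2/b)}N^{-O(1)}\ge4\cdot2^{-(1+\eta)N}.\tag{10}$$
Moreover, $A_1\ge2^{-cN}$ for large $N$, with $c$ depending only on $\delta$ and $\eta$. The choice $K=\lceil4bc\rceil+1$ gives the lower bound in (6). Thus $K$, and hence $B$, is independent of $\kappa$.

Each source of a literal has $O(N^2)$ nodes, and Step 3 uses $2^{O(h)}=N^{O(1)}$ copies of them. All numbers have $O(N)$ bits. The finitely many compensators and gate coefficients are rational constants built into the algorithm. The construction therefore takes polynomial time. □

# 6 Proofs of the remaining results

## 6.1 The number of spline pieces

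*Proof of Theorem 2* Put $N=\lfloor\log_2(1/\varepsilon)/(1+\eta)\rfloor$. Perform only Step 1, apply Lemma 4 to the source of $x_{R+1}$, and choose the parameters as in Step 4. The network has $O(N^2)$ nodes, and (10) gives $A\ge4\varepsilon$.

The intervals in (∗) are disjoint. For small $\varepsilon$, their number is at least $2^N\ge\varepsilon^{-(1-\eta)}$. Choose one point in each, so that from left to right $x_{R+1}$ is alternately $0.9$ and $-0.9$. This proves the first claim.

Since $p_1=-\operatorname{re}\phi_2(v_1)$, the real part of any $\varepsilon$-approximation of $\phi_2$ alternates in sign at these points. One cubic piece can contain at most four of them. □

## 6.2 The invertibility assumption

*Proof of Theorem 3* Given a 3-CNF formula, build the source of the signal $y$ in (9). Increase $\Lambda$ to the form $2^T/L$, with $T=O(N)$, so that $|y'|\le\Lambda$. Now apply Lemma 3(a) a further $T+1$ times, with
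$$G(x)=1-(1-x^2)^2,\qquad M=3,\qquad\gamma=0.05.$$
Take $D$ large enough for the first input and at least $2D'$.

The gate maps $[-0.1,1.1]$ into $[0,1]$. It maps $[-0.1,0.1]$ into $[0,0.02]$, and $[0.9,1.1]$ into $[0.95,1]$. Hence (9) is preserved. Since $|G'|<1.9$ on $[-0.1,1.1]$, doubling $\Lambda$ at each step maintains $|y'|\le\Lambda$. Choose the amplitudes and $K$ as in Step 4, using these larger values of $\Lambda$. By Lemma 4, a last line $z=i$ would give a tame network.

If the formula is unsatisfiable, the same network admits a better estimate. In that case $|y|\le0.1$, so $|G'(y)|\le0.4$. A step whose input satisfies $|y'|\le\Lambda$ therefore has an output with $|y'|\le0.45\Lambda$. We may thus halve $\Lambda$ between steps; the choice $D\ge2D'$ covers the resulting change in the norm of $\operatorname{im}g$. The last step uses $\Lambda=1/L$. The final source, of amplitude $A$, then satisfies
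$$|y'|\le0.45/L,\qquad\|\operatorname{im}g\|_{1/L}\le D'A^2.\tag{11}$$

Give the last line the impedance $z=L/A$. By (1),
$$\tau_1=\tau+2Ly+L^2\,\frac{y^2+(\operatorname{im}g/A)^2}{1+\tau}.$$
If the formula is unsatisfiable, (11) gives $d\tau_1/d\tau\ge0.1-O(L)>0$. All other functions $\tilde\nu_k$ are invertible by Lemma 4, so the invertibility assumption holds.

If the formula is satisfiable, (9) gives a point of $[-0.6L,0.6L]$ at which $\tau_1\ge1.2L$. At $\tau=\pm0.8L$ we have $\tau_1\le L+O(L^2)$. These three points correspond to values in the domain of the last function $\tilde\nu_k$, which is therefore not injective. Thus the assumption holds exactly when the formula is unsatisfiable. □

## 6.3 The upper bound

*Proof of Proposition 1* The objective $p_1=-\sum_{k\in\mathbf{Ch}(1)}\operatorname{re}\phi_k(v_1)$ is $B^2$-Lipschitz on $U_1$, which proves the first claim. For the second, it suffices to perform the following task within the stated quasi-polynomial factor: given $k$ and $x$, approximate $\phi_k$ at the point $\bar x$ of its domain nearest to $x$.

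Descend from $k$ to a leaf, always entering a largest subtree, as in [14]. A trial leaf magnitude $t$ determines the voltages and flows on this path in one upward pass. The pass uses (1), (2) and recursive calls for the children off the path, and it stops if a voltage falls outside its interval $U_j$. By tameness, these voltages increase with $t$ at a rate in $[1-\delta,1+\delta]$, and the flows are bounded and Lipschitz in $t$.

Let $t^*$ be the leaf magnitude corresponding to $\bar x$. If the pass stops below some $U_j$, or reaches the parent of $k$ with a magnitude below $x$, then $t\le t^*$. In the other cases $t\ge t^*$. We can therefore find $t^*$ by bisection.

To control errors, suppose that the recursive calls, the interval endpoints and the arithmetic are accurate to within $e$. We claim that after $\ell$ steps of a pass, the computed values are within $C^\ell e$ of the exact values for some $t'$ that passes the tests so far and satisfies $|t'-t|\le C^\ell e$. Here $C$ depends only on $B$. Indeed, each step is Lipschitz. If a test is passed wrongly, we move $t'$ toward $t^*$ until it is passed exactly. This costs a constant multiple of the current error, and it preserves the earlier tests because $t^*$ passes them.

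It follows that a bisection decision is correct unless $|t-t^*|\le C^{O(n)}e$. After $O(\log(1/e))$ bisections, a last pass without tests returns $\phi_k(\bar x)$ to within $C^{O(n)}e$.

The endpoints of all the intervals $U_j$ are computed in advance, from the leaves upward, by the same procedure. Every quantity depends only on quantities lower in the tree, so the total amplification of errors is $C^{O(n^2)}$. Hence $O(n^2+\log(1/\varepsilon))$ bits and bisection steps suffice. Each recursive call concerns a subtree with at most half as many nodes, so the recursion has depth at most $\log_2n$. This gives the stated running time. □
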